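# Bounding the Handovers of Every Patient: A Hall-Type Theorem for CRNA Scheduling

Claude

*Autonomous unpublished manuscript*

We determine, up to a constant factor, how many handovers a staffing plan forces on individual patients. The setting is the second stage of the Certified Registered Nurse Anesthetist (CRNA) scheduling model of Sinha, Bansal, Ozaltin and Russell: CRNAs are interchangeable, shifts are arbitrary intervals, there is no overtime, and surgery times are known within a scenario. Give each surgery $j$ a positive integer budget $b_j$. If every set of surgeries can be covered by no more CRNAs than its total budget, we construct in polynomial time a fully staffed assignment in which each surgery $j$ has fewer than $414b_j$ handovers. No additional CRNA is used, and the condition is necessary for every surgery to have fewer than $b_j$ handovers. Consequently, any solution of the strengthened second-stage LP relaxation can be rounded so that a surgery with $h_j$ fractional handovers has $O((1+h_j)/\varepsilon)$ actual ones, while under-staffing grows by a factor of at most $1+\varepsilon$ in each period. If $n$ surgeries have equal budgets and are revealed only as they unfold, the best worst-case factor for fully staffed assignments is $\Theta(\log n)$.

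Key words: CRNA Scheduling, Handovers, Interval Scheduling, Hall's Condition, LP Rounding, Nonanticipativity

## 1. Introduction

A handover of anesthesia care exposes one particular patient to a loss of information. The exposure appears to accumulate: Saager et al. (2014) associate each further intraoperative transition with higher odds of an adverse outcome. A department that values continuity of care therefore needs to know who receives the handovers, as well as how many there are.

Sinha et al. bring handovers into a two-stage stochastic program, called SCSH. Its first stage calls CRNAs for duty, and its second stage assigns them to operating rooms (ORs) once surgery durations are known. They prove two structural results. A family of valid inequalities gives the convex hull for one CRNA and two consecutive periods, and some cost-minimizing assignment has each CRNA hand over only at the end of a shift.

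Both results concern an individual CRNA. They leave open whether a good solution of the strengthened LP implies a good assignment for the whole horizon, and what a staffing plan can promise to an individual patient. The second question cannot be answered exactly in polynomial time unless P = NP, because recognizing instances that need no handover is NP-complete (Kolen et al. 2007).

We answer both questions up to constant factors. The main result says that staffing counts are essentially the only obstruction to continuity of care. If a set of surgeries can be covered only by involving many different CRNAs, then some of them must be handed over often. If there is no such set, then all surgeries can have few handovers simultaneously. The constant does not depend on the number of shifts, ORs or periods. The result needs no spare capacity, so it holds even when every CRNA is busy in every period on duty.

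Section 2 places the results in the literature, and Section 3 sets up the model. Section 4 states the per-patient guarantees, and Section 5 gives the algorithm behind them. Section 6 treats unknown surgery times, and Section 7 discusses limitations. All proofs are in the appendices.

## 2. Literature Review

Section 2.1 covers related scheduling models, Section 2.2 covers related techniques, and Section 2.3 lists what is new.

### 2.1. Handovers and Interval Scheduling

With handovers and under-staffing forbidden, the second stage of SCSH is interval scheduling with machine availabilities. Its NP-completeness follows from that of circular-arc coloring (Garey et al. 1980, Kolen et al. 2007). Kolen and Kroon (1994) study shift design problems in which jobs may sometimes be preempted at shift ends, with the cost or number of machines as the objective. Sinha et al. penalize the total number of handovers.

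The closest per-patient result that we know is due to Büsing et al. (2020). They show that one transfer per patient suffices when patients are assigned to double rooms. Boyar et al. (2004) study online seat reservation with a limit on each passenger's seat changes. In neither problem do the resources work shifts. For arbitrary shifts, we are not aware of an earlier polynomial algorithm that gives each job a bounded number of handovers without extra machines, even when an assignment with no handovers is promised to exist.

### 2.2. Rounding and Reassignment Methods

The inequalities of Sinha et al. measure a fractional handover by the mass that leaves an assignment. Costs of this kind appear in uniform metric labeling (Kleinberg and Tardos 2002) and multistage matching (Gupta et al. 2014), where the objective is a total cost.

We use several known ideas. Covering by intervals has an integral LP relaxation (Veinott and Wagner 1962). Bender et al. (2013) replace windows by nested ones and let jobs displace jobs of lower priority, although their guarantees require slack capacity. Daneshvaramoli et al. (2025) equalize costs in the $k$-server problem by exchanging the remaining routes of a heavy and a light server, and Lemma 1 uses the same exchange. The recursion in Proposition 3 is in the spirit of the stopping-time decompositions of Carleson (1962).

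### 2.3. Contributions

For interchangeable CRNAs on interval shifts without overtime, we prove the following.

i. A Hall-type condition characterizes the achievable vectors of per-surgery care segments up to a constant factor (Theorem 1). It yields a constant-factor approximation for the number of care segments of the worst-off patient.

ii. The strengthened LP relaxation of Sinha et al. can be rounded with a guarantee for every surgery, the same CRNAs, and almost the same under-staffing (Theorem 2).

iii. Without foresight, the same Hall-type condition gives a logarithmic guarantee, and the logarithm is unavoidable (Theorem 3).

The main technical step is to simulate an arbitrary shift system by a nested one with the same headcount in every period. The simulation loses only a constant factor in continuity.

## 3. Model Formulation

Fix a staffing decision and a scenario. Let $T=\{1,\dots,|T|\}$ be the set of periods. Each called CRNA $i\in I$ is on duty during an interval $D_i\subseteq T$. Each surgery $j\in N$ occupies an interval $P_j\subseteq T$, and $n=|N|$. We index by surgery rather than by OR, which is only a relabeling within a scenario. Polynomial time means polynomial in $|I|$, $n$, $|T|$ and the encoding length of the numerical data.

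*Boundary* $t$ lies between periods $t$ and $t+1$. An interval *crosses* it if it contains both periods, and *ends at* it if its last period is $t$. An interval *ends inside* an interval $B$ if it ends at a boundary that $B$ crosses.

In each period, an *assignment* gives every active surgery an on-duty CRNA or the dummy CRNA, which represents under-staffing. A regular CRNA serves at most one surgery at a time. The assignment is *fully staffed* if it never uses the dummy. Let $H_j$ be the number of boundaries at which the provider of surgery $j$ changes, counting changes to and from the dummy. Surgery $j$ then has $H_j+1$ *care segments*.

For $A\subseteq N$, let $L_A(t)$ be the number of surgeries of $A$ active in period $t$. The smallest staff that covers $A$ is

$$f(A)=\min\bigl\{|Y| : Y\subseteq I,\ |\{i\in Y: t\in D_i\}|\ge L_A(t)\ \ \forall t\in T\bigr\},$$

with $f(A)=\infty$ if no such $Y$ exists. This quantity involves headcounts only. A vector $\mathbf b$ of positive integers is *admissible* if

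$$f(A)\le b(A):=\sum_{j\in A}b_j\qquad\forall A\subseteq N. \tag{1}$$

A *fractional assignment* consists of values $x_{ijt}\ge0$ for $i\in I\cup\{0\}$, $j\in N$ and $t\in P_j$, where $0$ denotes the dummy. We require $x_{ijt}=0$ when $i\in I$ is off duty in period $t$, and

$$x_{0jt}+\sum_{i\in I}x_{ijt}=1\quad\forall j,\ t\in P_j,\qquad\qquad \sum_{j:\,t\in P_j}x_{ijt}\le1\quad\forall i\in I,\ t\in T.$$

Its under-staffing in period $t$ and its fractional handovers for surgery $j$ are

$$u_t=\sum_{j:\,t\in P_j}x_{0jt},\qquad h_j=\sum_{i\in I}\ \sum_{t:\,t,t+1\in P_j}\bigl(x_{ijt}-x_{ij(t+1)}\bigr)^+ .$$

The valid inequalities of Sinha et al. (their Propositions 1 and 4) require their handover variables to satisfy

$$w_{it}\ge\sum_{j:\,t,t+1\in P_j}\bigl(x_{ijt}-x_{ij(t+1)}\bigr)^+. \tag{2}$$

Every solution of their strengthened second-stage LP is thus a fractional assignment with $\sum_jh_j\le\sum_{i,t}w_{it}$.

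Restricting handovers to shift ends is harmless for the total, but it can be very costly for one patient.

**EXAMPLE 1.** For $i=0,\dots,m$, let $D_i=[m+1-i,\,m+1+i]$. Let $P_0=[m+1,\,2m+1]$ and $P_j=[m+1-j,\,m+j]$ for $j=1,\dots,m$. Full staffing keeps every CRNA busy throughout. If handovers occur only at shift ends, each surgery $j\ge1$ stays with CRNA $j$, and surgery $0$ is handed over $m$ times. Alternatively, move each surgery $j\ge1$ to CRNA $j-1$ at boundary $m$ and give surgery $0$ to CRNA $m$. The total is still $m$, but no surgery has more than one handover.

## 4. Per-Patient Guarantees

Our main result is that (1) is necessary and, up to a constant factor, sufficient.

**THEOREM 1.** *Let $\mathbf b$ be a vector of positive integers.*

*(a) If some fully staffed assignment has $H_j+1\le b_j$ for all $j$, then $\mathbf b$ is admissible.*

*(b) If $\mathbf b$ is admissible, a fully staffed assignment with*

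$$H_j+1\le138(2b_j+1)\le414\,b_j\qquad\forall j\in N$$

*can be computed in polynomial time.*

Equal budgets give an approximate min-max formula.

**COROLLARY 1.** *Suppose that full staffing is possible. Let $H^*$ be the minimum of $\max_jH_j$ over fully staffed assignments, and let $\rho=\max_{\emptyset\ne A\subseteq N}\lceil f(A)/|A|\rceil$. Then*

$$\rho\le H^*+1\le414\rho,$$

*and a fully staffed assignment with $\max_jH_j+1\le414\rho$ can be computed in polynomial time.*

A fractional assignment certifies an admissible budget, which leads to a rounding theorem.

**THEOREM 2.** *Given a fractional assignment and $\varepsilon\in(0,1]$, one can compute in polynomial time an assignment with the same CRNAs that has at most $(1+\varepsilon)u_t$ under-staffed surgeries in each period $t$ and satisfies*

$$H_j+1\le414\,\bigl\lceil4(1+1/\varepsilon)(1+h_j)\bigr\rceil\qquad\forall j\in N.$$

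*If $u_t=0$ for all $t$, the bound improves to $H_j+1\le414\lceil1+h_j\rceil$.*

Three features of this statement are needed.

- **The additive term.** A polynomial rounding with $H_j=O(h_j)$ would decide whether a fully staffed assignment without handovers exists, which is NP-complete.
- **The factor $1/\varepsilon$.** Take one surgery spanning $T$ and one single-period CRNA per period. Put $1/(1+2\varepsilon)$ of the surgery on the dummy. The rounded assignment cannot use the dummy, so $H_j=|T|-1\ge h_j/(2\varepsilon)$.
- **Inequalities (2).** The original formulation of SCSH has a maximum over $j$ in place of the sum. Take $m$ surgeries spanning $m$ periods, with $m$ single-period CRNAs per period. Uniform shares then cost less than one handover per surgery, although full staffing forces $m-1$ on each.

Theorem 2 also applies to the two-stage problem. Define *capped SCSH* as minimizing staffing cost plus expected under-staffing cost, subject to $H_j\le\bar H_j$ in every scenario. Its *relaxation* keeps the first stage binary, allows fractional assignments, and imposes $h_j\le\bar H_j$. The relaxation has linear recourse, so it needs no integer optimality cuts.

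**COROLLARY 2.** *Suppose that capped SCSH has nonnegative costs, and let $\varepsilon\in(0,1]$. An optimal solution of its relaxation can be converted in polynomial time into integer assignments for the same staffing. Their staffing plus expected under-staffing cost is at most $1+\varepsilon$ times the optimum of capped SCSH, and $H_j=O((1+\bar H_j)/\varepsilon)$ in every scenario.*

## 5. The Assignment Algorithm

A family of intervals is *laminar* if any two are nested or disjoint. Section 5.1 builds a laminar family of virtual shifts and staffs it with the real CRNAs. This step does not depend on the surgeries. Section 5.2 assigns the surgeries to the virtual shifts.

### 5.1. Virtual Shifts

CRNA $i$ is *anchored* in an interval $B$ if $D_i$ contains the first or last period of $B$. Define

$$q_B=\min_{t\in B}\ |\{i\in I: i\text{ is anchored in }B,\ t\in D_i\}|. \tag{3}$$

We build a binary tree of *blocks* with root $T$. If block $B$ has at least two periods, choose a period attaining (3), and split $B$ into two nonempty intervals at a boundary adjacent to that period.

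A CRNA anchored in $B$ is anchored in every child of $B$ that its shift meets. Hence $q_B$ never decreases down the tree. Let $q_B^-$ be the value at the parent of $B$, with $q_T^-=0$. Create $q_B-q_B^-$ distinct *virtual shifts* with interval $B$, and give them the *depths* $q_B^-+1,\dots,q_B$.

We write $d(v)$ for the depth of $v$, and also use $v$ for its interval. If $d(v)>1$, the *parent* of $v$ is the virtual shift of depth $d(v)-1$ that contains it. This defines a forest in which two virtual shifts intersect exactly when one is an ancestor of the other. Let $\kappa_t$ be the number of virtual shifts crossing boundary $t$.

The first proposition says that the virtual shifts preserve headcount, and preserve continuity up to one interruption per CRNA.

**PROPOSITION 1.** *The number of virtual shifts containing a period equals the number of CRNAs on duty in it. Moreover, each CRNA can be marked at no more than one boundary so that, for every $t$, at most $\kappa_t$ CRNAs cross boundary $t$ without being marked there.*

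A *fragment* is a CRNA together with a subinterval of its shift. Fragments are *disjoint* if no two contain the same CRNA in the same period.

**PROPOSITION 2.** *Each virtual shift $v$ can be given at most two fragments contained in $v$, at most one of which ends inside $v$, so that all fragments are disjoint and the following holds. Every period of $v$ lies in at least $d(v)$ fragments belonging to $v$ and its ancestors.*

The fragments of $v$ need not cover $v$. The gap must be filled with time left over by its ancestors, and that time may come in many short pieces. The next proposition is the core of the paper. Its proof passes the short pieces to ancestors, while calling on each ancestor at most twice.

**PROPOSITION 3.** *All virtual shifts can be staffed simultaneously by the real CRNAs, in polynomial time, with at most 45 changes of CRNA on each virtual shift.*

### 5.2. Assigning Surgeries to Virtual Shifts

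We first cut the surgeries so that no boundary is crossed by more surgery parts than virtual shifts.

**PROPOSITION 4.** *If $\mathbf b$ is admissible, one maximum-flow computation cuts each surgery $j$ into at most $2b_j+1$ intervals so that at most $\kappa_t$ of these intervals cross each boundary $t$.*

For laminar shifts, such local counts suffice.

**PROPOSITION 5.** *Consider interval jobs and a laminar family of shifts. Suppose that every period lies in at least as many shifts as jobs, and every boundary is crossed by at least as many shifts as jobs. Then the jobs can be assigned to the shifts in polynomial time, with at most two changes of shift per job.*

Composing these assignments divides surgery $j$ into at most $(2b_j+1)\cdot3\cdot46$ care segments, which is the bound in Theorem 1.

## 6. Dispatching without Foresight

The second stage of SCSH sees all durations before it assigns anyone. A *nonanticipative policy* knows the shifts, but learns which surgeries are active only at the start of each period. It learns $b_j$ when surgery $j$ starts. This setting includes unannounced add-on surgeries.

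**THEOREM 3.** *(a) There is a deterministic polynomial-time nonanticipative policy that, on every realization for which $\mathbf b$ is admissible, is fully staffed and satisfies*

$$H_j+1\le8b_j\Bigl(1+\log_2\frac{b(N)}{b_j}\Bigr)\qquad\forall j\in N.$$

*(b) For every $n=2^k$ with $k\ge1$, there are shifts with a common start and a distribution of $n$ surgery durations with the following properties. Every scenario has a fully staffed assignment without handovers. Every fully staffed nonanticipative policy, even a randomized one, has $\mathbb E[\max_jH_j]\ge\frac12\log_2n$.*

The policy in (a) gives priority to surgeries that have already been moved often. It maintains a growing set $G_\ell$ of CRNAs, initially empty, for each level $\ell\ge0$.

**Algorithm 1** (dispatch in period $t$)

1. Set the level of each active surgery $j$ to $\lfloor p_j/(8b_j)\rfloor$, where $p_j$ counts its placements in Step 3 so far. A continuing surgery keeps its CRNA, unless its level has just increased or that CRNA has gone off duty.
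2. For each $\ell$, while fewer members of $G_\ell$ are on duty than there are active surgeries of level at least $\ell$, add to $G_\ell$ the on-duty nonmember whose shift ends last.
3. Process the levels in decreasing order. Place each level-$\ell$ surgery that has no CRNA with an on-duty member of $G_\ell$ who holds no surgery of level at least $\ell$. Any lower-level surgery held by that member loses its CRNA.

## 7. Conclusion

Up to a constant factor, the continuity of care that a staffing plan can offer each patient is determined by the covering numbers $f(A)$. The strengthened LP of Sinha et al. certifies this guarantee over the whole horizon, although its inequalities were derived for one CRNA and two periods. Removing foresight costs a logarithmic factor in the worst case.

These results are structural, and we have not optimized the constants. They are informative when there are many staggered shifts. At hospital scale, the bound of Theorem 3 is numerically smaller than that of Theorem 1. We leave open the best constant, the case of CRNAs with different skills, and whether a fractional first stage can be rounded at nearly no cost with the same per-patient guarantee.

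## References

Bender MA, Farach-Colton M, Fekete SP, Fineman JT, Gilbert S (2013) Reallocation problems in scheduling. arXiv:1305.6555.

Boyar J, Krarup S, Nielsen MN (2004) Seat reservation allowing seat changes. *Journal of Algorithms* 52(2):169–192.

Büsing C, Knust S, Krabs T (2020) One transfer per patient suffices: Structural insights about patient-to-room assignment. Preprint, Optimization Online.

Carleson L (1962) Interpolations by bounded analytic functions and the corona problem. *Annals of Mathematics* 76(3):547–559.

Daneshvaramoli M, Karisani H, Hajiesmaili M, Kamali S, Musco C (2025) Fairness in the k-server problem. arXiv:2512.20960.

Garey MR, Johnson DS, Miller GL, Papadimitriou CH (1980) The complexity of coloring circular arcs and chords. *SIAM Journal on Algebraic and Discrete Methods* 1(2):216–227.

Gupta A, Talwar K, Wieder U (2014) Changing bases: Multistage optimization for matroids and matchings. *Proceedings of ICALP 2014*, 563–575.

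Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM* 49(5):616–639.

Kolen AWJ, Kroon LG (1994) An analysis of shift class design problems. *European Journal of Operational Research* 79:417–430.

Kolen AWJ, Lenstra JK, Papadimitriou CH, Spieksma FCR (2007) Interval scheduling: A survey. *Naval Research Logistics* 54(5):530–543.

Saager L, Hesler BD, You J, Turan A, Mascha EJ, Sessler DI, Kurz A (2014) Intraoperative transitions of anesthesia care and postoperative adverse outcomes. *Anesthesiology* 121(4):695–706.

Sinha A, Bansal A, Ozaltin O, Russell M. A two-stage stochastic programming approach for CRNA scheduling with handovers. Preprint.

Veinott AF, Wagner HM (1962) Optimal capacity scheduling I. *Operations Research* 10(4):518–532.

## Appendices

### Appendix A: Proofs of the Propositions

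**Proof of Proposition 1:** Exactly $q_{\{t\}}$ virtual shifts contain period $t$. Every CRNA on duty in $t$ is anchored in $\{t\}$, which proves the first claim.

Each boundary $t$ splits exactly one block $B$. The blocks crossing $t$ are $B$ and its ancestors, so $\kappa_t=q_B$. Mark at $t$ every CRNA that crosses $t$ and is not anchored in $B$. Such a shift is contained in $B$ but in neither child. It therefore determines $B$, and no CRNA is marked twice.

Any other CRNA crossing $t$ is anchored in $B$ and is on duty in both adjacent periods. One of these periods attains (3), so there are at most $q_B$ such CRNAs. □

**Proof of Proposition 2:** Process the forest from the roots down. Among the CRNAs not picked by its ancestors, $v$ picks the one with the latest end among those on duty in its first period. It also picks the one with the earliest start among those on duty in its last period. Either may fail to exist, and the two may coincide. Each picked CRNA $i$ gives the fragment $D_i\cap v$. Only the first pick can end inside $v$.

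If two virtual shifts pick the same CRNA, neither is an ancestor of the other. They are then disjoint, and so are their fragments.

Let $t\in v$. By induction, at least $d(v)-1$ fragments of proper ancestors contain $t$. Suppose that exactly $d(v)-1$ do. Every ancestor contains $t$, so the ancestors have picked exactly $d(v)-1$ CRNAs on duty in $t$. By (3), at least $d(v)$ CRNAs anchored in $v$ are on duty in $t$. One of them is available to $v$, and by the choice rule a pick of $v$ is on duty in $t$. □

Proposition 3 needs a lemma. It shows that jobs spanning an interval can absorb the fragment ends in it on behalf of the other jobs.

**LEMMA 1.** *Let $\Psi$ be a collection of disjoint fragments contained in an interval $B$, at most $E$ of which end inside $B$. Consider $a\ge0$ helper jobs with interval $B$, and at most $p$ ordinary jobs with intervals contained in $B$. Suppose that each period lies in at least as many fragments as jobs, and put $k=\lfloor E/(a+1)\rfloor$. The jobs can be assigned to the fragments in polynomial time so that:*

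*(i) ordinary jobs change fragment only at a common set of at most $k$ boundaries;*

*(ii) if $a\ge1$, each helper changes fragment at most $k+\lceil(E+p)/a\rceil+1$ times;*

*(iii) if the same jobs are active in periods $t$ and $t+1$ of $B$, every fragment that is used in $t$ and contains $t+1$ is used in $t+1$.*

*Proof.* Scan the boundaries crossed by $B$ from left to right, counting fragment ends. Whenever the count exceeds $a$, declare the current boundary a checkpoint and reset the count to zero. There are at most $k$ checkpoints. They divide $B$ into epochs, and at most $a$ fragments end inside each epoch. Call a fragment *safe* if it lasts through the final period of the current epoch. In any period, at most $a$ available fragments are unsafe.

In the first period of an epoch, select as many available fragments as there are active jobs. If the job set has not changed, include all previously used fragments that continue. At most $a$ selected fragments are unsafe, so the ordinary jobs can take safe ones. The helpers take the rest.

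In later periods of the epoch, continuing ordinary jobs stay where they are. Each new ordinary job takes a safe fragment not held by an ordinary job, evicting a helper if necessary. This is possible because there are at least as many safe fragments as active ordinary jobs. A helper moves only if it is evicted or its fragment has ended, and it then takes any free fragment.

Properties (i) and (iii) hold. Each helper move away from a checkpoint can be charged to a distinct fragment end or ordinary job. The helpers therefore make at most $ak+E+p\le am$ changes in total, where $m=k+\lceil(E+p)/a\rceil$.

It remains to balance these changes. Suppose that one helper has $\alpha\ge m+2$ changes. Another then has $\alpha'\le m$. Let $\phi(s)$ be the number of changes of the first at boundaries up to and including $s$, plus the number of changes of the second at later boundaries. As $s$ increases, $\phi$ moves from $\alpha'$ to $\alpha$ in steps of at most one. Take the smallest $s$ with $\phi(s)=m+1$. The first helper changes fragment at this boundary.

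Exchange the two helpers' assignments from period $s+1$ onward. The first now has at most $m+1$ changes, and the second has at most $\alpha+\alpha'-(m+1)+1$. Set the first aside. The remaining $a-1$ helpers have at most $(a-1)m$ changes in total, so induction gives (ii). Exchanges do not alter the set of used fragments, so (iii) persists. □

**Proof of Proposition 3:** For $t\in v$, let $\sigma_v(t)$ be the number of fragments of proper ancestors of $v$ that contain $t$, minus $(d(v)-1)$. This is the surplus of those ancestors.

We define a recursive procedure. Its input is a virtual shift $g$, a set $Z$ of proper ancestors of $g$, and a collection $\Phi$ of disjoint fragments. These fragments are contained in $g$ and are cut from fragments of its proper ancestors. The input satisfies:

- (I1) Exactly $|Z|+\sigma_g(t)$ fragments of $\Phi$ contain each $t\in g$.
- (I2) At most $2|Z|$ fragments of $\Phi$ end inside $g$.

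The call staffs $g$ and all its descendants, and it staffs the members of $Z$ during $g$. It uses only $\Phi$ and the fragments of $g$ and its descendants. For each root $g$, we start with $Z=\Phi=\emptyset$.

*Step 1: Choose a region.* For each fragment of $\Phi$ that ends inside $g$, put a token on the boundary where it ends. Grow a subtree $R$ downward from $g$. On joining $R$, a virtual shift claims one unclaimed token that it crosses, if there is one. A child of a member joins $R$ if it crosses an unclaimed token, and is otherwise called an *exit*.

Exits are pairwise disjoint. A member of $R$ that meets an exit is an ancestor of it, and every token crossed by an exit has been claimed. If there are no tokens, then $R=\{g\}$. Otherwise every member claims a token. Hence

$$|R|\le\max\{1,2|Z|\}. \tag{4}$$

*Step 2: Choose helpers for the exits.* Let $\Psi$ consist of $\Phi$ and the fragments of the members of $R$. For an exit $e$, let $Z_e$ be the set of $v\in R$ such that $e$ crosses the token claimed by $v$, or a fragment of $v$ ends inside $e$.

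The members of $Z_e$ are ancestors of $e$. A fragment of $v$ that ends inside $e$ thus ends inside $v$, and $v$ has at most one such fragment. Consequently each $v\in R$ belongs to at most two of the sets $Z_e$, and

$$\text{at most }2|Z_e|\text{ fragments of }\Psi\text{ end inside }e. \tag{5}$$

*Step 3: Staff the region.* Apply Lemma 1 to $\Psi$ on the interval $g$, with the members of $Z$ as helpers. To obtain the ordinary jobs, delete from each $v\in R$ the exits $e$ with $v\in Z_e$. This leaves at most three intervals for each $v$.

There are enough fragments. Let $\nu(t)$ be the number of members of $R$ containing $t$. The deepest of them has depth $d(g)-1+\nu(t)$. Proposition 2 for that member, together with (I1), shows that at least $|Z|+\nu(t)$ fragments of $\Psi$ contain $t$.

If $a=|Z|\ge1$, then (I2) and (4) allow $E=2a+2\cdot2a=6a$ and $p=6a$. Thus $k\le5$, and each helper changes fragment at most $5+12+1=18$ times. If $a=0$, then $R=\{g\}$ and we may take $E=1$, so $k=1$.

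*Step 4: Recurse.* For each exit $e$, let $\Phi_e$ consist of the maximal unused stretches, within $e$, of the fragments of $\Psi$. Call the procedure on $(e,Z_e,\Phi_e)$. We verify the two conditions.

For $t\in e$ we have $d(e)=d(g)+\nu(t)$. By (I1), exactly $|Z|+\nu(t)+\sigma_e(t)$ fragments of $\Psi$ contain $t$. Step 3 uses $|Z|+\nu(t)-|Z_e|$ of them. This leaves $|Z_e|+\sigma_e(t)$, which is (I1) for $e$.

The set of active jobs in Step 3 is constant on $e$. Consider a boundary crossed by $e$. By Lemma 1(iii), the number of fragments that come into use just after it equals the number of used fragments that end there. An unused stretch ends there only if its fragment ends or comes into use. So no more fragments of $\Phi_e$ end at this boundary than fragments of $\Psi$. Summing over boundaries and using (5) gives (I2) for $e$.

*Counting changes.* Each virtual shift $v$ belongs to exactly one region. It is staffed in Step 3 of that call, except during at most two exits. During each of those it is a helper, and it is staffed in Step 3 of the corresponding call. It therefore changes fragment at most 5 times within its ordinary jobs, 4 times at the borders of the exits, and 18 times within each exit. The total is at most $5+4+36=45$.

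Only unused time is passed to recursive calls, so no CRNA is used twice in a period. There are at most $|I||T|$ virtual shifts and at most one call for each, so the procedure is polynomial. □

**Proof of Proposition 4:** Let $c_t(A)$ be the number of surgeries in $A$ that cross boundary $t$, and let $\Delta_t=(c_t(N)-\kappa_t)^+$. Build a network with

- an arc of capacity $\Delta_t$ from the source to each boundary $t$,
- an arc of capacity 1 from $t$ to each surgery crossing it, and
- an arc of capacity $2b_j$ from each surgery $j$ to the sink.

An integral flow that saturates the source arcs specifies the required cuts.

Fix $A\subseteq N$ and a cover $Y$ of $A$ with $|Y|\le b(A)$. At least $c_t(A)$ members of $Y$ are on duty in period $t$. By Proposition 1, all but at most $\kappa_t$ of them end at boundary $t$ or are marked there. Each CRNA ends once and is marked at most once, so

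$$\sum_t\bigl(c_t(A)-\kappa_t\bigr)^+\le2|Y|\le2b(A). \tag{6}$$

A network cut whose source side contains the boundaries $X$ and the surgeries $A$ has capacity

$$\sum_{t\notin X}\Delta_t+\sum_{t\in X}c_t(N\setminus A)+2b(A).$$

Since $\Delta_t\le c_t(N\setminus A)+(c_t(A)-\kappa_t)^+$, inequality (6) shows that this capacity is at least $\sum_t\Delta_t$. The max-flow min-cut theorem completes the proof. □

**Proof of Proposition 5:** First assign the jobs from left to right. At each boundary, a continuing job stays on its shift if that shift continues. Every other continuing job moves to a shift that crosses the boundary and is not held by a continuing job. The boundary condition provides enough such shifts. New jobs then take any free shifts, which exist by the period condition.

Say that a job *closes* a shift if it holds it in its last period and continues afterward. Each shift is closed by at most one job. The time that a job spends on its last shift is its *final piece*.

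Let job $j$ start in period $s$ and close the shifts $v_1,\dots,v_p$, whose last periods are $\tau_1<\dots<\tau_p$. Shift $v_{k+1}$ contains $\tau_k$ and $\tau_k+1$, so laminarity gives $v_1\subset\dots\subset v_p$. In particular, all these shifts contain $s$.

We now rearrange them. Simultaneously for $k=2,\dots,p$, move whatever occupies $v_k$ during $[s,\tau_{k-1}]$ to $v_{k-1}$. Put $j$ on $v_p$ throughout $[s,\tau_p]$. This is feasible, because everything originally on $v_k$ during $[s,\tau_k]$ is either part of $j$ or has moved to $v_{k-1}$. Different jobs close disjoint sets of shifts, so all the rearrangements can be made independently.

Every other job originally on $v_k$ is there for its final piece. That piece does not contain period $\tau_{k-1}+1$, in which $j$ held $v_k$. It is therefore split at most once, just before period $s$, and no other rearrangement affects it. Each job now uses at most one shift before its final piece and at most two consecutive shifts during it. □

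### Appendix B: Proofs of the Theorems and Corollaries

**Proof of Theorem 1:** For (a), the CRNAs that serve surgeries of $A$ cover $A$, and there are at most $\sum_{j\in A}(H_j+1)$ of them.

For (b), cut the surgeries by Proposition 4. Since $f(N)<\infty$, Proposition 1 shows that each period lies in at least as many virtual shifts as surgeries. Proposition 5 then places each of the at most $2b_j+1$ parts of surgery $j$ on at most three stretches of virtual shifts. By Proposition 3, each stretch consists of at most 46 care segments. □

**Proof of Corollary 1:** The smallest admissible common budget is $\rho$, so Theorem 1 gives both inequalities. For the algorithm, try common budgets $1,2,\dots$ until the flow in Proposition 4 saturates the source arcs. This happens by the value $\rho\le|I|$. The rest of the construction needs only this flow and the possibility of full staffing. □

**Proof of Theorem 2:** Set $x_{ijt}=0$ for $t\notin P_j$. For $A\subseteq N$, define

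$$\beta=\sum_{j\in A}(1+h_j),\qquad y_i=\max_t\sum_{j\in A}x_{ijt}\le1\quad(i\in I),\qquad u^A_t=\sum_{j\in A}x_{0jt},\qquad u^A_0=0.$$

The maximum of $x_{ijt}$ over $P_j$ is at most its final value plus its total decrease. The dummy's share of $j$ starts at no more than 1, and each increase in it is at most the simultaneous decrease in the regular shares. Hence

$$\sum_iy_i\le\beta,\qquad\sum_t(u^A_t-u^A_{t-1})^+\le\beta,\qquad\sum_{i:\,t\in D_i}y_i\ge L_A(t)-u^A_t. \tag{7}$$

The period-by-shift incidence matrix is an interval matrix, so it is totally unimodular. A fractional cover in $[0,1]^I$ of an integer demand can thus be replaced by an integral cover of no greater size. If all $u_t$ are zero, (7) gives $f(A)\le\beta$, and Theorem 1 applies with $b_j=\lceil1+h_j\rceil$.

In general, put $\delta=\varepsilon/(1+\varepsilon)$ and $U_t=\lfloor u_t+\delta\rfloor$. If $U_t\ge1$, then $u_t\ge U_t-\delta\ge(1-\delta)U_t$. So $U_t\le(1+\varepsilon)u_t$ for all $t$. For every $k\ge1$, add an auxiliary CRNA for each maximal interval on which $U_t\ge k$. Exactly $U_t$ auxiliary CRNAs are on duty in period $t$. We bound $f(A)$ in this enlarged instance.

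For $\theta\in[0,1)$, let $U^A_t=\lfloor u^A_t+\theta\rfloor$. The integral over $\theta$ of $\sum_t(U^A_t-U^A_{t-1})^+$ equals $\sum_t(u^A_t-u^A_{t-1})^+\le\beta$. Fix $\theta\in[\delta/2,\delta]$ for which the integrand is at most $2\beta/\delta$. The integrand counts, over all $k\ge1$, the maximal intervals on which $U^A_t\ge k$. Since $U^A_t\le U_t$, each lies in an auxiliary shift with the same $k$. At most $2\beta/\delta$ auxiliary CRNAs therefore supply a headcount of at least $U^A_t$ in every period.

Suppose that the remaining demand $m=L_A(t)-U^A_t$ is positive. By (7),

$$\sum_{i:\,t\in D_i}y_i\ge m-1+\theta.$$

Let $y'_i=\min\{1,y_i/\theta\}$, and let $p$ be the number of on-duty CRNAs with $y_i\ge\theta$. If $p\ge m$, then $y'$ covers the demand. Otherwise the other on-duty values $y_i$ sum to at least $m-1-p+\theta\ge\theta(m-p)$, and again $y'$ covers it. By total unimodularity, at most $\beta/\theta\le2\beta/\delta$ regular CRNAs cover the remaining demand in all periods.

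Thus $f(A)\le4\beta/\delta$ in the enlarged instance, and $b_j=\lceil4(1+1/\varepsilon)(1+h_j)\rceil$ is admissible. Apply Theorem 1 and replace every auxiliary CRNA by the dummy. This creates no new handover and leaves at most $U_t$ surgeries under-staffed in period $t$. □

**Proof of Corollary 2:** An integer assignment has $h_j\le H_j$, so the optimum of the relaxation is at most that of capped SCSH. Keep its first-stage decision and apply Theorem 2 in every scenario. □

**Proof of Theorem 3:** (a) Step 2 of Algorithm 1 is feasible because $f(N)<\infty$, and it guarantees a suitable CRNA in Step 3. Each surgery is placed at most once per period. It has exactly $8b_j$ placements at each level that it leaves, and at most that many at its last level.

Let $A_\ell$ be the set of surgeries that reach level $\ell$ while active, and put $\beta_\ell=b(A_\ell)$. Step 2 builds a minimum cover of the demand it faces. To see this, take a minimum cover containing the CRNAs added before some addition $i$ in period $t$, and suppose that it omits $i$. It must contain some other CRNA that is on duty in $t$ and has not yet been added. That CRNA ends no later than $i$, and earlier periods are already covered, so $i$ can replace it. Induction proves the claim. The demand is at most $L_{A_\ell}$, so

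$$|G_\ell|\le f(A_\ell)\le\beta_\ell.$$

Call a placement *primary* if it is the surgery's first at its level or follows the end of its CRNA's shift. Level $\ell$ has at most $|A_\ell|+|G_\ell|\le2\beta_\ell$ primary placements. Every other placement is caused by a placement at a higher level, and each placement causes at most one other. The placements thus form chains that begin with a primary placement and strictly decrease in level. Counting the placements at level $\ell$ gives

$$8\beta_{\ell+1}\le2\sum_{k\ge\ell}\beta_k. \tag{8}$$

We show that $\beta_{\ell+1}\le\beta_\ell/2$ by downward induction, starting above the highest level reached. The induction hypothesis gives $\sum_{k\ge\ell+1}\beta_k\le2\beta_{\ell+1}$. Then (8) gives $8\beta_{\ell+1}\le2\beta_\ell+4\beta_{\ell+1}$, as required.

If the last level of surgery $j$ is $\ell$, then $b_j\le\beta_\ell\le b(N)/2^\ell$. It has at most $8b_j(\ell+1)$ placements, and each of its care segments begins with one.

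(b) Use $k+1$ periods and $n=2^k$ CRNAs who all start in period 1, with exactly $2^{k+1-t}$ on duty in period $t$. All $n$ surgeries start in period 1, and their durations are a uniformly random permutation of the shift lengths. In every scenario, matching equal lengths gives a fully staffed assignment without handovers.

Let $j^*$ be the surgery that is active in period $k+1$, and fix $t\le k$. Condition on the policy's randomness and on everything observed through period $t$. Then $j^*$ is uniformly distributed over the active surgeries. Every on-duty CRNA is busy, and half of them leave at boundary $t$. Surgery $j^*$ is therefore handed over there with probability at least $1/2$. Summing over $t$ gives $\mathbb E[H_{j^*}]\ge k/2$. □
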